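# A Short Proof for Explanation-Based Learning of Macro Tables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tadepalli's main theorem on Explanation-Based Learning says that Serial Parsing, stopped by stochastic testing, learns macro tables under every problem distribution. This paper proves it by running the teacher, the parser and the learned problem solver side by side, and then inducting on the number of missing macros. The proof invokes no learning theorem, counts no hypotheses, and never has to check that a learned macro works in new states. It needs one convention that the original statement leaves out: each of the teacher's macros ends as soon as its subgoal is reached. A three-bit example shows that the theorem is false without this convention. With it, the theorem holds even in domains that are not serially decomposable.

## 1 Introduction

A macro table solves a problem by setting its features to their goal values one after another [Korf, 1985]. [Tadepalli, 1991] proposed to learn such a table by cutting a teacher's solutions into pieces, a method called Serial Parsing. Theorem 5 of that paper, given with a proof sketch, states that polynomially many random examples suffice. [Tadepalli and Natarajan, 1996] analyzed a fixed-sample version of the learner, using serial decomposability and a general theorem on finite hypothesis spaces.

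The contribution of this paper is a short, complete proof for the original algorithm. The parser and the problem solver are the same loop, except that one writes a table cell where the other reads it. Hence the parser fills the very cell at which the solver failed. A single induction then gives both termination and accuracy.

We do not prove the most literal reading of the 1991 statement, in which a macro may run on past its subgoal, because that reading is false. We prove the theorem for macros that stop at their subgoals, with no other added hypothesis and no change to the algorithm.

Section 2 recalls the learning model, and Section 3 contains the theorem and its proof. Section 4 gives the counterexample. Section 5 compares the proof with earlier ones, and Section 6 concludes.

## 2 Probably Approximately Correct Problem Solving

We use the model of [Tadepalli, 1991]. A *domain* consists of states, goals, and operators that map states to states. A *meta-domain* is a set of domains. A *problem* is a state together with a goal, and a *solution* is an operator sequence leading from that state to the goal. A *hypothesis space* is a set of deterministic problem solvers.

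The teacher fixes a target $f$ in the hypothesis space and a distribution $P$ on solvable problems.[^1] An *example* is a pair $\langle x,f(x)\rangle$, where $x$ is drawn independently from $P$. The *error* of a problem solver is the $P$-probability that it fails while $f$ succeeds.

Let $n$ be the problem size, $l$ the greatest length of an example solution, and $t$ a bound on the time to execute a procedure of the domain.

**Definition 1** *An algorithm is a* learning algorithm *for a meta-domain $\mathcal M$ in a hypothesis space $H$ if the following hold for every domain in $\mathcal M$, every target in $H$, every $P$, and all $\epsilon,\delta\in(0,1)$. Given the domain's goals and operators, $\epsilon$, and $\delta$:*

1. *It draws a number of examples polynomial in $n$, $1/\epsilon$ and $1/\delta$. Its running time is polynomial in these, in $t$, and in the length of its input, examples included.*
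2. *With probability at least $1-\delta$, it outputs a problem solver of error at most $\epsilon$.*
3. *The solver it outputs runs in time polynomial in $n$, $l$, $t$, $1/\epsilon$ and $1/\delta$.*

*Stochastic testing* decides when learning stops. It proceeds in stages $k=1,2,\ldots$. Stage $k$ tries the current solver on up to

$$m_k=\left\lfloor \frac1\epsilon\Big(2\ln(k+1)+\ln\frac1\delta\Big)\right\rfloor+1$$

fresh examples. If the solver succeeds on all of them, it is output. At the first failure, the learner updates the solver from that example and begins stage $k+1$.

[^1]: If unsolvable problems may also be drawn, count them as passed tests. They do not contribute to the error, and the proof is unchanged.

## 3 Serial Parsing

States are now vectors of $n$ ordered features, and there is one fixed goal state. Let $G_i$ be the set of states in which features $1,\ldots,i$ have their goal values.

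A *macro* is an operator sequence, possibly null. A *table* $T$ has a cell $(j,i)$ for each value $j$ of each feature $i$. A cell is either blank or holds a macro $T_{j,i}$. The null macro counts as an entry, not as a blank.

Table 1 defines the solver $f_T$ and the Serial Parser. The learner starts with every cell blank, and updates $T$ by running the parser.

| Round $i=1,\ldots,n$ | Solver $f_T$, given a problem | Serial Parser, given an example |
|---|---|---|
| First | Let $j$ be the current value of feature $i$. | Let $j$ be the current value of feature $i$. |
| Then | Apply $T_{j,i}$, or fail if the cell is blank. | Follow the given solution, for zero or more steps, until the state is in $G_i$. Store those steps as $T_{j,i}$. |

Table 1: Solving and parsing. Both begin at the problem's initial state.

A table $M$ is a *macro table* if $M_{j,i}$ leads into $G_i$ from every solvable state of $G_{i-1}$ whose feature $i$ has value $j$. A domain is *serially decomposable* if, under each operator, the new value of feature $i$ depends only on the old values of features $1,\ldots,i$.

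**Definition 2** *A target $f$ satisfies the* macro table bias *if its domain is serially decomposable and $f=f_M$ for a macro table $M$.*

**Definition 3** *The target $f_M$ is* nonredundant *if, whenever it applies $M_{j,i}$ in solving a problem, the state is in $G_i$ at the end of that macro and at no earlier point of it.*

In a serially decomposable domain, this holds whenever no macro could be replaced by a proper prefix of itself. Indeed, the states served by cell $(j,i)$ agree on features $1,\ldots,i$, so a prefix that takes one of them into $G_i$ takes them all there. In particular, tables of shortest macros qualify.

**Theorem 4** *Suppose that (a) the targets in $H$ satisfy the macro table bias for domains in $\mathcal M$ and are nonredundant, (b) each feature has at most $v$ values, with $v$ polynomial in $n$, and (c) the learner is given the target's feature ordering. Then stochastic testing with Serial Parsing is a learning algorithm for $\mathcal M$ in $H$.*

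**Proof:** Let the target be $f_M$, where $M$ has $N\le nv$ entries. Write $T\subseteq M$ if $T$ is $M$ with some entries blanked.

*Parsing copies the missing macro.* Take $T\subseteq M$ and any example. Run $f_M$, the parser, and $f_T$ side by side, with $f_T$ reading the old table. Suppose they begin round $i$ at the same point of the solution, as they do for $i=1$. Then they select the same cell $(j,i)$.

- The target applies $M_{j,i}$.
- By nonredundancy, the parser stops exactly where this macro ends, so it stores $M_{j,i}$.
- The solver $f_T$ either applies $M_{j,i}$ too, or finds the cell blank and fails.

So those still running begin the next round together. Therefore parsing preserves $T\subseteq M$, and if $f_T$ fails, parsing fills the cell at which it failed.

*Induction.* We prove the following by strong induction on $u$:

> If stage $k$ begins with a table $T\subseteq M$ that lacks $u$ entries of $M$, then the learner halts by stage $k+u$, and its output has error above $\epsilon$ with probability at most $\delta/k$.

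The stage can end in two ways. It may output $f_T$. If $f_T$ has error above $\epsilon$, this happens with probability at most

$$(1-\epsilon)^{m_k}\le e^{-\epsilon m_k}\le\frac{\delta}{(k+1)^2}\le\frac\delta k-\frac\delta{k+1}.$$

Otherwise $f_T$ fails, and stage $k+1$ begins with a subtable of $M$ lacking fewer entries (which is impossible if $u=0$). Later examples are independent of earlier ones, so the induction hypothesis applies: the learner halts by stage $k+u$, and its output has error above $\epsilon$ with conditional probability at most $\delta/(k+1)$. The two bounds add up to $\delta/k$.

Taking $k=1$ and $u=N$ gives condition 2, with at most $(N+1)m_{N+1}$ examples. Every stored macro has length at most $l$, so a run of $f_T$ or of the parser takes at most $n$ table accesses and $nl$ operator applications. Conditions 1 and 3 follow. •

The proof also shows that the learned solver, when it succeeds, returns exactly the teacher's solution.

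Once Definition 3 holds, serial decomposability plays no part, so the theorem covers more domains than it states. For example, consider sorting a permutation, where feature $p$ is the item in position $p$, and operator $o_i$ swaps item $i$ into position $i$. Let $M_{i,i}$ be null and let $M_{j,i}=o_i$ for $j\ne i$. This target is nonredundant. Yet for $n\ge3$ no feature can come first in a serial decomposition: if position $p$ holds item $i\ne p$, its content after $o_i$ depends on position $i$.

The same induction gives the companion result on Macro Caching [Tadepalli, 1991, Theorem 3]. There $M$ is the polynomial-size set of solutions that the teacher uses, $T$ is the subset stored so far, and the solver tries every member of $T$. A failure means that the example's solution is not in $T$, so storing it supplies a missing member of $M$.

## 4 Redundant Macros

The macro table bias, read literally, allows a macro to reach its subgoal and continue. This section shows that such macros cannot be admitted in general.

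**Theorem 5** *Theorem 4 is false if nonredundancy is omitted.*

**Proof:** Let the states be the three-bit strings, with goal $000$. Let the operators $a,b,c$ flip bits $1,2,3$ respectively. This domain is serially decomposable. Take the macro table in which every $M_{0,i}$ is null and

$$M_{1,1}=ac,\qquad M_{1,2}=b,\qquad M_{1,3}=c.$$

Let $P$ give probability $1/2$ to each of $010$ and $111$. Table 2 shows what the parser stores.

| Problem | Teacher's solution | Round 1 | Round 2 | Round 3 |
|---|---|---|---|---|
| $010$ | $b$ | $T_{0,1}$ null | $T_{1,2}=b$ | $T_{0,3}$ null |
| $111$ | $acb$ | $T_{1,1}=a$ | $T_{1,2}=cb$ | $T_{0,3}$ null |

Table 2: Parsing the solutions of a redundant teacher.

Cell $(1,3)$ stays blank forever, so a run that begins round 3 in state $001$ fails. If $T_{1,2}=b$, the run on $111$ does this, unless it has already failed. If $T_{1,2}=cb$, the same holds for the run on $010$. If cell $(1,2)$ is blank, both runs fail.

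Thus every table the learner can hold has error at least $1/2$, and condition 2 is violated for all $\epsilon<1/2$. •

The counterexample works whether or not the parser overwrites old entries.

## 5 Discussion and Related Work

The algorithm, the test lengths, the estimate $\delta/(k+1)^2$, and the plan of charging each failure to a missing macro all come from [Tadepalli, 1991]. That paper uses serial decomposability to argue that the extracted macros are correct. It bounds the number of failures and the total risk separately, the latter by comparing a series with an integral. Its sketch asserts without argument that each failure yields a missing macro, and this is the step that breaks in Section 4.

The closest complete proof we know is that of [Tadepalli and Natarajan, 1996]. It uses serial decomposability to show that the parser extracts the teacher's macros, and deduces that the learned solver reproduces the training sample. It then relies on the sample bound for finite hypothesis spaces [Blumer *et al.*, 1989], which requires counting the hypotheses. The observation that parsing recovers the teacher's own macros is theirs. As we recall, so are the term "nonredundant" and the prefix form of that condition, and we claim no credit for either. Their argument fixes the sample size in advance, so it does not cover the stopping rule of Theorem 4.

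Testing successive hypotheses on fresh examples goes back to [Angluin, 1988]. Mistake bounds are studied in [Littlestone, 1988], and more economical stopping rules in [Schuurmans and Greiner, 1995]. Our induction is the usual union bound for such tests, telescoped and merged with the count of failures.

The earlier arguments are already short, and the gain here comes from removing steps rather than from a new technique. One side-by-side run replaces the separate questions of whether the macros are correct, whether the sample is reproduced, and whether a failure brings progress. One induction replaces the series estimate of the first proof, and the hypothesis count and general learning theorem of the second.

## 6 Conclusions

Serial Parsing learns because each failure makes it copy a missing entry of the teacher's table. This fact and the inequality $1-\epsilon\le e^{-\epsilon}$ suffice to prove Tadepalli's theorem for every distribution. Serial decomposability helps to explain why a domain has a macro table [Korf, 1985]. To learn the table from solutions, it is enough that the teacher's macros end where their subgoals are first reached.

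## References

[Angluin, 1988] D. Angluin. Queries and concept learning. *Machine Learning*, 2, 1988.

[Blumer *et al.*, 1989] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik-Chervonenkis dimension. *Journal of the ACM*, 36, 1989.

[Korf, 1985] R. Korf. Macro-operators: A weak method for learning. *Artificial Intelligence*, 26, 1985.

[Littlestone, 1988] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2, 1988.

[Schuurmans and Greiner, 1995] D. Schuurmans and R. Greiner. Sequential PAC learning. In *Proceedings of COLT-95*, 1995.

[Tadepalli, 1991] P. Tadepalli. A formalization of explanation-based macro-operator learning. In *Proceedings of IJCAI-91*, 1991.

[Tadepalli and Natarajan, 1996] P. Tadepalli and B. K. Natarajan. A formal framework for speedup learning from problems and solutions. *Journal of Artificial Intelligence Research*, 4, 1996. arXiv:cs/9605105.
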